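# Multivariate 2-Microaggregation: A Short Proof of the 2-Approximation Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microaggregation protects a numerical dataset by splitting its records into groups of size at least $k$ and publishing only the group means. The information lost is measured by the within-groups sum of squares $SSE$. For $k=2$, Domingo-Ferrer and Sebé proved that the groups given by a minimum-weight $[1,2]$-factor have at most twice the minimum $SSE$. Their proof relies on a bound on the size of optimal groups and then treats pairs and triangles separately. We give a proof that needs no such bound, no cases and no triangle geometry. Its key step is that a random path through a group of any size, with squared distances as edge weights, has expected weight exactly twice the $SSE$ of the group. We also show that, in dimension at least three, the factor 2 cannot be lowered for this algorithm.

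**Keywords:** Microaggregation, Statistical disclosure control, Clustering, Approximation algorithms, Graph factors.

## 1 Introduction

Microaggregation is a masking method for statistical databases. Records are gathered into small groups, and each record is replaced by the mean of its group, so that the members of a group can no longer be told apart.

Let $\mathbf X$ consist of $n\ge 2$ records in $\mathbb R^p$. Records with equal values are allowed and count as different elements. A *$k$-partition* of $\mathbf X$ is a partition into groups of size at least $k$. For a group $G$ with centroid $c(G)=\frac1{|G|}\sum_{x\in G}x$, and for a partition $P$, put

$$
SSE(G)=\sum_{x\in G}\|x-c(G)\|^2,\qquad SSE(P)=\sum_{G\in P}SSE(G),
$$

where $\|\cdot\|$ is the Euclidean norm. A $k$-partition is *optimal* if it minimizes $SSE$.

Some optimal $k$-partition has all its group sizes between $k$ and $2k-1$ [3], but finding an optimal $k$-partition of multivariate data is NP-hard in general [9]. Heuristics with approximation factors $O(k^3)$ and $O(k^2)$ were given in [5] and [8], respectively.

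### 1.1 Contribution and plan

For $k=2$, Domingo-Ferrer and Sebé [4] obtained the factor 2 by adapting a method of Aggarwal *et al.* [1] for 2-anonymity. Their proof, the only published one known to us, uses [3] to restrict the optimal groups to pairs and triples. It computes the cost of a pair directly. For a triple, it combines a centroid formula for triangles with two inequalities on the squared side lengths.

That calculation can be shortened with a standard fact on sum-of-squares clustering: using a random member of a group as its center doubles the cost on average [2, 7]. However, this fact produces a star, and a star on four or more vertices is not allowed in a $[1,2]$-factor. The restriction to pairs and triples would therefore still be needed.

We average over paths instead. A path is allowed whatever its length, so nothing needs to be known about the optimal partition. The whole analysis then consists of one expansion of a square and one average.

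The comparison of partitions with factors is taken from [1, 4]. The average is also classical: it is the mean, under random permutation, of the sum of squared successive differences used in tests of randomness [6, 11, 12]. Our contribution is to apply it here. Both the expansion and the average are proved below, and the approximation bound depends on no cited result.

Section 2 recalls $[1,2]$-factors and Section 3 states the algorithm. Section 4 contains the proof. Section 5 shows that the bound is tight, and Section 6 concludes.

## 2 Background: $[1,2]$-factors

A *$[1,2]$-factor* of a graph is a spanning subgraph in which every vertex has degree 1 or 2. The weight $w(F)$ of a subgraph $F$ is the sum of its edge weights. In a graph with rational edge weights that has a $[1,2]$-factor, one of minimum weight can be found in strongly polynomial time [10]. As in [4], this result serves only to make the algorithm polynomial.

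A *star* with center $z$ is a graph whose edges are exactly those joining $z$ to each of the other vertices. A single edge is a star, with either end as its center.

## 3 The algorithm of Domingo-Ferrer and Sebé

**Algorithm 1 (2-$\mu$-Approx [4])**

1. *Form the complete graph on the records of $\mathbf X$, with weights $w(xy)=\|x-y\|^2$.*
2. *Find a $[1,2]$-factor of minimum weight. While it has an edge with both ends of degree 2, delete one such edge. Call the result $\mathbf F_{min}$.*
3. *Let $P$ be the 2-partition whose groups are the vertex sets of the components of $\mathbf F_{min}$.*
4. *Replace every record by the centroid of its group in $P$.*

Each deletion leaves a $[1,2]$-factor and does not increase the weight, so $\mathbf F_{min}$ has minimum weight. Every edge of $\mathbf F_{min}$ has an end of degree 1, so every component is a star with one or two edges.

In [4] the factor is taken to have this form from the outset. The deletions only make the handling of ties explicit: they can remove only edges of weight zero, which join repeated records.

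## 4 Proof of the 2-approximation bound

We first compare the $SSE$ of one group with the weights of its stars and paths. The theorem follows by summing over groups.

**Lemma 1.** *Let $G$ be a group of $m\ge2$ records.*

*i) Every star with vertex set $G$ has weight at least $SSE(G)$.*

*ii) Some path with vertex set $G$ has weight at most $2\cdot SSE(G)$.*

**Proof:** Write $c=c(G)$. Since $\sum_{x\in G}(x-c)=0$, expanding $\|(x-c)-(z-c)\|^2$ gives, for every point $z$,

$$
\sum_{x\in G}\|x-z\|^2=SSE(G)+m\,\|z-c\|^2. \tag{1}
$$

For $z\in G$, the left-hand side is the weight of the star with center $z$. This proves i).

Now list $G$ in a uniformly random order and join consecutive records to form a path. A given record $x$ is immediately followed by a given other record $z$ with probability $(m-1)!/m!=1/m$. By (1), the expected weight of the path is

$$
\frac1m\sum_{z\in G}\sum_{x\in G}\|x-z\|^2
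=SSE(G)+\sum_{z\in G}\|z-c\|^2
=2\cdot SSE(G).
$$

Some order gives at most the expected weight, which proves ii). □

**Theorem 1 (Domingo-Ferrer and Sebé [4]).** *For any dataset of $n\ge2$ records in $\mathbb R^p$, the 2-partition $P$ returned by Algorithm 1 and an optimal 2-partition $P^{opt}$ satisfy $SSE(P)\le 2\cdot SSE(P^{opt})$.*

**Proof:** In each group of $P^{opt}$, take a path as in Lemma 1 ii). These paths together form a $[1,2]$-factor $\mathbf F$, because every group has at least two records. The components of $\mathbf F_{min}$ are stars on the groups of $P$. Hence Lemma 1 i), the minimality of $\mathbf F_{min}$ and Lemma 1 ii) give, in this order,

$$
SSE(P)\le w(\mathbf F_{min})\le w(\mathbf F)\le 2\cdot SSE(P^{opt}).
$$

□

*Remark.* The theorem also holds if the deletions in Step 2 are skipped. In a minimum-weight factor, an edge between two vertices of degree 2 has weight zero. So if a component is not a single edge, all its vertices of degree 2 lie at one point $z$. Its weight is then still the left-hand side of (1).

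## 5 Tightness of the bound

In the experiments of [4], the algorithm came close to the optimum. The following example, which is not needed for Theorem 1, shows that its worst case is nevertheless 2.

**Proposition 1.** *For every $p\ge3$ and every $\rho<2$, there are six distinct records in $\mathbb R^p$ on which Algorithm 1 necessarily returns a partition $P$ with $SSE(P)>\rho\cdot SSE(P^{opt})$.*

**Proof:** For $\varepsilon>0$, take

$$
a_0=(0,0,0),\quad a_\pm=(\pm1,0,0),\quad b_0=(0,0,\varepsilon),\quad b_\pm=(0,\pm1,\varepsilon),
$$

with any further coordinates equal to zero. Call the four records $a_\pm,b_\pm$ *outer*. An edge with no outer end has weight $\varepsilon^2$. An edge with one outer end has weight $1$ or $1+\varepsilon^2$, and an edge with two has weight $4$ or $2+\varepsilon^2$. Thus the weight of an edge is at least its number of outer ends, with equality only for the four edges $a_0a_\pm$ and $b_0b_\pm$.

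A $[1,2]$-factor covers all four outer records, so its weight is at least 4. Equality holds exactly when it consists of those four edges. The algorithm therefore returns the groups $\{a_-,a_0,a_+\}$ and $\{b_-,b_0,b_+\}$, and $SSE(P)=4$.

On the other hand, the pairs $\{a_+,b_+\}$, $\{a_-,b_-\}$ and $\{a_0,b_0\}$ have total $SSE$ equal to $2+\frac32\varepsilon^2$. Hence

$$
\frac{SSE(P)}{SSE(P^{opt})}\ge\frac{4}{2+\frac32\varepsilon^2},
$$

which exceeds $\rho$ when $\varepsilon$ is small enough. □

## 6 Conclusion

The guarantee of 2-$\mu$-Approx follows from two consequences of Equation (1): a star weighs at least the $SSE$ of its records, and a random path weighs twice that $SSE$ on average. The algorithm outputs stars, and any competing 2-partition supplies paths. In dimension at least three, no analysis of this algorithm can give a smaller constant. This last statement concerns the algorithm only and is not a hardness result for 2-microaggregation.
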